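# On mode testing and the accuracy of Brownian approximations to the dip

Claude

*Autonomous unpublished manuscript*

## Abstract

Cheng and Hall showed that, for a sample of size $n$ from a smooth density with a single nondegenerate turning point, $n^{3/5}$ times the dip statistic converges in distribution. We find the rate of convergence. Suppose that the density has no shoulders, satisfies a mild tail condition, and has an expansion of order $2+\beta$ at its nondegenerate mode, where $0<\beta\le2$. Then the error of the limiting approximation is $O(n^{-\beta/5})$, with no logarithmic factor, and for each $\beta$ there are densities for which this is the exact order. In particular, four derivatives give the rate $n^{-2/5}$, whether or not the density is symmetric. Under the same conditions we expand the power against compactly supported local alternatives to the same accuracy. The results apply equally to the excess mass test.

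*AMS classification:* primary 62G10; secondary 62G20, 60F05

*Keywords:* Berry–Esseen bound; Dip test; Edgeworth expansion; Excess mass test; Local alternative hypothesis; Skorokhod embedding; Unimodal distribution

## 1. Introduction

The level of a test for modality usually rests on an approximation to the null distribution of its statistic. In the dip test of Hartigan and Hartigan (1985) that statistic is the uniform distance, $D(\widehat F)$, from the empirical distribution function to the class of unimodal distributions. For univariate data it is equivalent to the excess mass statistic of Müller and Sawitzki (1991). Both tests were first calibrated by sampling from the Uniform distribution, which makes them very conservative when the density has a rounded peak.

Cheng and Hall (1998a, Theorem 2.1) identified the correct approximation in that case. Assuming that $f''$ is negative and Hölder continuous near the mode $x_0$, and that $f$ is regular elsewhere, they proved that

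$$n^{3/5}D(\widehat F)\to C_FZ \tag{1.1}$$

in distribution. Here $C_F=\{f(x_0)^3/|f''(x_0)|\}^{1/5}$, and $Z$ is a functional of Brownian motion with cubic drift. They also found the limiting power against alternatives at distance $n^{-3/5}$. Result (1.1) underlies the calibration methods of Cheng and Hall (1998b) and Ameijeiras-Alonso et al. (2019), and Cheng and Hall (1999) gave a counterpart for densities with a shoulder. We know of no earlier bound on the error in (1.1). The closest quantitative work is that of Han and Kato (2022), whose Berry–Esseen bounds for isotonic regression match oracle rates up to powers of $\log n$.

We shall prove that if $f$ has smoothness $2+\beta$ at its mode, where $0<\beta\le 2$, and its slope elsewhere satisfies the lower bound (2.2) below, then

$$\sup_u\big|P\{n^{3/5}D(\widehat F)>C_Fu\}-P(Z>u)\big|=O(n^{-\beta/5}), \tag{1.2}$$

and that the rate cannot be improved under these conditions.

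Two features of (1.2) call for comment. First, an asymmetric peak perturbs the drift by a term of size $n^{-1/5}$, but this has no first-order effect on the null distribution. Secondly, there is no logarithm. The proof of (1.1) uses the coupling of Komlós et al. (1975), whose error on the present scale is $n^{-2/5}\log n$. We use instead a Skorokhod embedding, which is accurate to $O(n^{-1})$ in the values of $\widehat F$ but distorts its argument. The distortion is harmless, because it enters the dip only through the drift.

Section 2 presents (1.2) and its optimality, and Section 3 treats local alternatives. All proofs are given in Section 4.

## 2. The null distribution of the dip, and result (1.2)

Write $D(\widehat F)=\inf_U\sup_x|\widehat F(x)-U(x)|$, where $U$ ranges over the unimodal distribution functions and $\widehat F$ is computed from a random sample of size $n\ge2$.

By a *configuration* we mean a real number $\mu$ together with points $t_1\le t_2\le t_3\le t_4$. Given a function $g$, put $H(t)=g(t)-\mu t$, and define the *depth* of the configuration for $g$ to be

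$$\min\{H(t_2)-H(t_1),\ H(t_2)-H(t_3),\ H(t_4)-H(t_3)\}. \tag{2.1}$$

Thus depth $h>0$ means that $H$ rises, falls and rises again, each time by at least $h$. Let $M(g)$ be the supremum of the depths of all configurations, and $M_R(g)$ the supremum over those whose points lie in $[-R,R]$. With $W$ a standard two-sided Wiener process, define

$$Z=\tfrac12M(W-y^3/6).$$

The proof of Lemma 4.1 shows that this agrees with the definition of Cheng and Hall (1998a).

Assume that the density $f$ is positive and locally absolutely continuous on an open interval $I$ containing $x_0$, vanishes outside $I$, and for some $\kappa>0$ satisfies

$$\operatorname{sgn}(x_0-x)f'(x)\ge\kappa\min(1,|x-x_0|)\,f(x)^2\quad\text{for almost all }x\in I. \tag{2.2}$$

Away from the mode this is a lower bound on $|f'|/f^2$, of the kind used by Kiefer and Wolfowitz (1976). Assume too that, for some $a,b>0$, $\gamma\in\mathbb R$ and $0<\beta\le2$,

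$$f(x_0+x)=a-3bx^2+4\gamma x^3+O(|x|^{2+\beta})\quad\text{as }x\to0. \tag{2.3}$$

In this notation $C_F=\{a^3/(6b)\}^{1/5}$. The Normal, logistic and Student densities satisfy both conditions with $\beta=2$, as do Gamma and Beta densities whose shape parameters exceed 1.

The assumptions of Cheng and Hall (1998a) are to be read as excluding shoulders, which lead to different asymptotics (Cheng and Hall, 1999). That is, $f'$ is continuous on $\mathbb R$, vanishes in $I$ only at $x_0$, and is monotone near each end of $I$. They then imply (2.3), with $\beta$ the Hölder exponent of $f''$. They also imply (2.2). Only the tails need checking, and there $f$ is convex, so that the area $f^2/(2|f'|)$ under a tangent is at most 1.

**Theorem 2.1** (Rate of convergence). *Assume (2.2) and (2.3). For each $m>0$ there is a constant $C$ such that, for all $n\ge2$ and $u\ge0$,*

$$\big|P_F\{n^{3/5}D(\widehat F)>C_Fu\}-P(Z>u)\big|\le Cn^{-\beta/5}(1+u)^{-m}. \tag{2.4}$$

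*The variable $Z$ has a bounded density and finite moments of all orders.*

Integrating (2.4) gives the same rate for every moment. For example, when $\beta=2$,

$$E\,D(\widehat F)=C_F\,E(Z)\,n^{-3/5}+O(n^{-1}).$$

The theorem also bounds the level error of a calibrated test. Suppose $P(Z>z_\alpha)=\alpha$, and an estimator $\widehat C$ satisfies $P(|\widehat C/C_F-1|>r_n)\le r_n$. Then the test which rejects when $n^{3/5}D(\widehat F)>\widehat Cz_\alpha$ has level $\alpha+O(r_n+n^{-\beta/5})$ at $F$.

The dip and $C_F$ are unchanged by affine transformations of the data, and (2.2) and (2.3) keep their form. From now on we therefore take $x_0=0$ and $a=1$. Let $d_n(F)$ denote the left-hand side of (1.2).

**Theorem 2.2** (Optimality). *Assume (2.2), and suppose that the remainder in (2.3) equals $\{A+o(1)\}|x|^{2+\beta}$. There are positive constants $c$ and $C$, depending only on $b$ and $\beta$, such that*

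$$\liminf_{n\to\infty}n^{\beta/5}d_n(F)\ge\begin{cases}c|A|&\text{if }0<\beta<2,\\ c|A|-C(1+\gamma^2)&\text{if }\beta=2.\end{cases}$$

Hence $d_n(F)$ is of exact order $n^{-\beta/5}$ whenever $A\neq0$ and $\beta<2$. When $\beta=2$ it is of exact order $n^{-2/5}$ if $|A|$ is sufficiently large. Every triple $(b,\gamma,A)$ with $b>0$ arises, for $\beta=2$, from an infinitely differentiable density satisfying (2.2). No further smoothness assumption can therefore improve the rate $n^{-2/5}$.

## 3. Power of the dip and excess mass tests

Put $\eta=n^{-1/5}$ and $\Delta=2\eta^{-3}D(\widehat F)$, so that $\Delta$ is the rescaled excess mass statistic. Fix $v\ge1$. Let $\psi$ be any measurable function that is bounded in absolute value by $v$, vanishes outside $[-v,v]$ and has integral zero. For large $n$,

$$f_n(x)=f(x)+\eta^2\psi(x/\eta)$$

is a density, and we write $F_n$ for its distribution function. This class contains the null case $\psi=0$. It also contains the alternatives of Cheng and Hall (1998a), in which $\psi$ is smooth and antisymmetric.

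Define

$$G(y)=-by^3+\int_0^y\psi,\qquad G_n(y)=\eta^{-2}\int_0^y\{f_n(\eta x)-1\}\,dx,\qquad\zeta_n=G_n-G.$$

For a locally absolutely continuous function $\zeta$, put $[\zeta]=\operatorname{ess\,sup}|\zeta'(y)|/(1+|y|)^5$. Condition (2.3) and the boundedness of $f$ give, uniformly in $y$,

$$\zeta_n'(y)=4\gamma\eta y^3+O\{\eta^\beta(1+|y|)^4\},\qquad\text{whence}\qquad[\zeta_n]=O(\eta^{\min(\beta,1)}). \tag{3.1}$$

When $[\zeta]<\infty$, define

$$\Lambda_u(\zeta)=\lim_{R\to\infty}E\Big[1\{M_R(W+G)>u\}\int_{-R}^R\zeta'\,dW\Big]. \tag{3.2}$$

Lemma 4.5 shows that the limit exists. It is linear in $\zeta$, and measures the first-order effect of adding $\zeta$ to the drift.

**Theorem 3.1** (Expansion of power). *Assume (2.2) and (2.3), and let $m>0$. There are $C=C(b,v,\beta,m)$ and $n_0=n_0(f,v,\beta,m)$ such that, for all $n\ge n_0$ and $u\ge0$,*

$$\big|P_{F_n}(\Delta>u)-P\{M(W+G)>u\}-\Lambda_u(\zeta_n)\big|\le C(\eta^2+[\zeta_n]^2)(1+u)^{-m}. \tag{3.3}$$

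*Consequently, uniformly in $u\geq 0$ and in $\psi$ as above,*

$$P_{F_n}(\Delta>u)=P\{M(W+G)>u\}+n^{-1/5}\gamma\,\Lambda_u(y^4)+O\{n^{-\beta/5}(1+u)^{-m}\}. \tag{3.4}$$

*If $\psi$ is even, then $\Lambda_u(y^4)=0$.*

The leading term of (3.4) is the limiting power studied by Cheng and Hall (1998a). The second term describes the interaction between asymmetry of the peak and asymmetry of the perturbation, and vanishes if either is absent.

## 4. Technical arguments

Unless stated otherwise, $c$ and $C$ denote positive constants depending only on $b$, $v$, $\beta$ and $m$, and $m>0$ is arbitrary. The strategy of combining localisation with an anti-concentration inequality follows Han and Kato (2022). We start with eight lemmas, of which Lemma 4.7 is the main step.

**Lemma 4.1.** $2D(\widehat F)=M(\widehat F)$.

**Proof.** For $\mu>0$ put $H(t)=\widehat F(t)-\mu t$. Let $E_1(\mu)$ be the supremum of the increments of $H$ over one interval, and $E_2(\mu)$ that of the sums of its increments over two disjoint intervals. Theorem 3.1 of Cheng and Hall (1998a) states that $2D(\widehat F)=\sup_{\mu>0}(E_2-E_1)$.

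Call the three terms in (2.1) $h_1,h_2,h_3$. Since $E_1\ge\max(h_1,h_3,h_1-h_2+h_3)$, we have $h_1+h_3-E_1\le\min_i h_i$. So $E_2-E_1$ is at most the supremum of the depths at level $\mu$.

Conversely, take a configuration of depth $h$ and any interval $(s,t]$. If $t\le t_3$, adjoin $(t_3,t_4]$ to the interval. If $s\ge t_2$, adjoin $(t_1,t_2]$. If neither holds, delete $(t_2,t_3]$ from it. In each case $E_2\ge H(t)-H(s)+h$, and hence $E_2-E_1\ge h$. Finally, no configuration with $\mu\le0$ has positive depth. □

The next lemma is deterministic. It will be applied both to the Wiener process and to the sample.

**Lemma 4.2.** *Given $c_1,C_1>0$ and $v_1\ge1$, there are $C_2\ge v_1$ and $C_3$, depending only on these, with the following property. Let $0<h\le1\le\theta$ and $\rho=C_2\theta^2/h$. Suppose that:*

*(a) $\ell$ is a measurable function on an interval $J\supset[-\rho,\rho]$, and $|\ell(y)|\le C_1(1+y^2)$ for $|y|\le\rho$;*

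*(b) on $J\cap\{|y|\ge v_1\}$, $\ell$ is locally absolutely continuous and $\operatorname{sgn}(y)\ell'(y)\le-c_1|y|$ almost everywhere;*

*(c) $\phi=\chi(\ell-\mu)$, where $\chi$ is increasing, $\chi(x)\le x$ for all $x$, and $\chi(2\theta)\ge\theta$;*

*(d) for $H(t)=w(t)+\int_0^t\phi$ and some $t_1\le\dots\le t_4$ in $J$, the minimum (2.1) is at least $h$, and*

$$|w(t)-w(s)|\le h/2+\theta(t-s)\quad\text{for }t_1\le s<t\le t_4. \tag{4.1}$$

*Then $\max_i|t_i|\le C_3\rho$ and $|\mu|\le C_3\rho^2$.*

**Proof.** Constants here depend only on $c_1,C_1,v_1$. Take $C_2>\max(v_1,24/c_1)$. By (d),

$$\int_{t_1}^{t_2}(\phi+\theta)\ge\frac h2,\qquad\int_{t_2}^{t_3}(\theta-\phi)\ge\frac h2,\qquad\int_{t_3}^{t_4}(\phi+\theta)\ge\frac h2. \tag{4.2}$$

Suppose that $\ell-\mu\ge2\theta$ throughout $[-\rho,\rho]$, so that $\phi\ge\theta$ there. Then one of the half-lines $y>\rho$ and $y<-\rho$ contributes at least $h/4$ to the middle integral. By symmetry we may assume it is the former, so $t_3>\rho$.

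The third inequality shows that $\phi>-\theta$ at some point beyond $t_3$. By monotonicity, $\phi>-\theta$ on all of $(\rho,t_3]$. At points of $(\rho,t_3]$ where $\theta-\phi>0$ we therefore have $\theta-\phi<2\theta$ and $-\theta<\ell-\mu<2\theta$. By (b), these points form a set of measure at most $3\theta/(c_1\rho)$. The contribution is thus at most $6\theta^2/(c_1\rho)<h/4$, a contradiction.

Hence $\ell-\mu<2\theta$ somewhere in $[-\rho,\rho]$, and (a) gives $\mu\ge-C\rho^2$. By (a)–(c), $\phi(y)+\theta\le C+\theta-\mu-c_1y^2/2$ on $J$. The outer inequalities in (4.2) now show that $\mu\le C+\theta$, and that the average of $y^2$ over each of $[t_1,t_2]$ and $[t_3,t_4]$ is at most $C\rho^2$. The average of $y^2$ over $[s,t]$ is at least $\max(s^2,t^2)/4$, and the lemma follows. □

For continuous $w$ define

$$\|w\|=\sup_{s<t}\frac{|w(t)-w(s)|}{(t-s)^{2/5}(1+|s|+|t|)^{1/8}},\qquad K(w)=\max\Big\{2,\ \|w\|,\ \frac1{M(w+G)}\Big\},$$

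and put $K=K(W)$. By the Cauchy–Schwarz inequality, $\|w\|^2\le\int w'^2$ when $w$ is absolutely continuous. Given $p\geq 1$, let $\mathcal T(k)$ be the set of configurations for which $|\mu|\le k^p$, all $|t_i|\le k^p$, and all $t_{i+1}-t_i\ge k^{-p}$. Let $M^k(g)$ be the supremum of the depths for $g$ over $\mathcal T(k)$.

**Lemma 4.3.** *The exponent $p=p(b,v)$ may be chosen so that, if $k\ge2$ and $\|w\|\le k$, every configuration of depth at least $1/(4k)$ for $w+G$ lies in $\mathcal T(k)$ and has depth at most $k^p$. Moreover, $E(K^m)\le C$.*

**Proof.** For such a configuration put $R=\max|t_i|$, $k_1=k(1+2R)^{1/8}$, $h=1/(4k)$ and $\theta=k_1^{5/2}(2/h)^{3/2}$. Then $k_1x^{2/5}\le h/2+\theta x$ for all $x\ge0$, so (4.1) holds. Lemma 4.2, with $\ell=G'$ and $\chi(x)=x$, gives $R\le Ck^9(1+2R)^{5/8}$. Therefore $R\le Ck^{24}$ and $|\mu|\le Ck^{48}$.

The increment of $w+G-\mu y$ over a subinterval of $[-R,R]$ of length $x$ is then at most $Ck^{48}(x^{2/5}+x)$ in absolute value. This bounds the gaps from below, and the depth from above, by constant multiples of powers of $k$. Since $k\ge2$, the constants may be absorbed into $p$.

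The Hölder seminorm of order $2/5$ of $W$ on $[-2^j,2^j]$ is distributed as $2^{j/10}$ times that on $[-1,1]$, which has all moments. Since $\sum_j2^{j/10-j/8}<\infty$, Minkowski's inequality shows that $\|W\|$ has all moments.

Finally, let $h\le1/2$. Place in $[0,1]$ a total of $\lfloor1/(3h^2)\rfloor$ non-overlapping configurations with $\mu=0$ and all gaps equal to $h^2$. Their depths for $W+G$ are independent. As $G$ is Lipschitz on $[0,1]$, each is at least $h$ with probability at least $c$. Hence $P\{M(W+G)<h\}\le\exp(-c/h^2)$. □

We fix this $p$. In particular,

$$1/K\le M(W+G)=M^k(W+G)\le K^p\quad\text{for all }k\ge K. \tag{4.3}$$

The following inequality is proved by shifting paths, in the spirit of the stratification method of Davydov et al. (1998). The factor $k^{-m}$ will allow us to sum over the values of $K$ without loss.

**Lemma 4.4.** *For every nonrandom continuous $g$, and all $k\ge2$, $x>0$ and $u\in\mathbb R$,*

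$$P\{|M^k(W+g)-u|\le x,\ K\ge k/2\}\le Cxk^{-m}.$$

**Proof.** Cover $[-k^p,k^p]$ by consecutive intervals of length $k^{-p}/3$. Divide $\mathcal T(k)$ into at most $Ck^{8p}$ cells, according to the intervals $J_1,\dots,J_4$ containing $t_1,\dots,t_4$. Since $M^k$ is the largest of the suprema over the cells, and $m$ is arbitrary, it suffices to prove the bound for the supremum $M^\circ$ over one nonempty cell.

The $J_i$ are separated by at least $k^{-p}/3$. Let $\zeta$ equal $0,1,0,1$ on $J_1,\dots,J_4$ respectively, and be linear between them and constant beyond. Then $\sigma^2=\int\zeta'^2\le9k^p$, and

$$M^\circ(w+t\zeta+g)=M^\circ(w+g)+t. \tag{4.4}$$

Regard paths as defined up to an additive constant. Let $\mathcal B$ be the set of $w$ with $|M^\circ(w+g)-u|\le x$ and $K(w)\ge k/2$. Put $r=1/(3k^p)$.

For $0\le t\le r$, adding $t\zeta$ changes $\|w\|$ by at most 1, and $M(w+G)$ by at most $1/(3k)$. Hence $K(\cdot)\ge k/4$ on $\mathcal B+t\zeta$. (For $k\le8$ this is automatic.) Since $t\sigma\le1$, the Cameron–Martin formula gives

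$$P(W\in\mathcal B)\le E\big[1\{W\in\mathcal B+t\zeta\}\,e^{|\xi|}\big],$$

where $\xi=\sigma^{-1}\int\zeta'\,dW$ is standard Normal. By (4.4), the sets $\mathcal B+t\zeta$ with $t=0,3x,6x,\dots$ are disjoint, and at least $r/(3x)$ of these values of $t$ lie in $[0,r]$. Summing over them and using the Cauchy–Schwarz inequality, we obtain

$$P(W\in\mathcal B)\le Cxk^pP(K\ge k/4)^{1/2}.$$

Lemma 4.3 completes the proof. □

**Lemma 4.5.** *If $[\zeta]<\infty$, the limit (3.2) exists and $|\Lambda_u(\zeta)|\le C[\zeta](1+u)^{-m}$ for $u\geq0$. If also $[\zeta]\le1$, $L\ge1$ is a power of 2, and $\int_{-L}^L\zeta'^2\le1$, then*

$$\big|P\{M_L(W+G+\zeta)>u\}-P\{M(W+G)>u\}-\Lambda_u(\zeta)\big|\le C([\zeta]^2+L^{-m})(1+u)^{-m}.$$

**Proof.** Write $M_R$ for $M_R(W+G)$, and let $\xi_R=\int_{-R}^R\zeta'\,dW$. For $R\ge1$ its variance satisfies $\sigma_R^2\le CR^{11}[\zeta]^2$. If $R\le R_1\le2R$, independence of increments gives

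$$E[1\{M_{R_1}>u\}\xi_{R_1}]-E[1\{M_R>u\}\xi_R]=E[1\{M_{R_1}>u\ge M_R\}\xi_{R_1}]. \tag{4.5}$$

By (4.3), the event on the right implies $K^p>\max(R,u)$, and so has probability at most $CR^{-m}(1+u)^{-m}$ for every $m$. The Cauchy–Schwarz inequality now shows that the limit exists.

Put $\mathcal B_0=\{M_1>u\}$ and $\mathcal B_j=\{M_{2^j}>u\ge M_{2^{j-1}}\}$ for $j\geq1$. Then $P(\mathcal B_j)\le C2^{-jm}(1+u)^{-m}$, and

$$P\{M(W+G)>u\}=\sum_jP(\mathcal B_j),\qquad\Lambda_u(\zeta)=\sum_jE(1_{\mathcal B_j}\xi_{2^j}).$$

This gives the bound on $\Lambda_u$. It also shows that the terms with $2^j>L$ contribute at most $CL^{-m}(1+u)^{-m}$ to either series.

The event $\mathcal B_j$ involves only the path on $[-2^j,2^j]$, so the Cameron–Martin formula yields

$$P\{M_L(W+G+\zeta)>u\}=\sum_{2^j\le L}E\big[1_{\mathcal B_j}\exp(\xi_{2^j}-\sigma_{2^j}^2/2)\big].$$

If $\xi$ is $N(0,\sigma^2)$ with $\sigma\le1$, then $E(e^{\xi-\sigma^2/2}-1-\xi)^2=e^{\sigma^2}-1-\sigma^2\le\sigma^4$. Replacing each exponential by $1+\xi_{2^j}$ therefore changes the sum by at most

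$$\sum_j\sigma_{2^j}^2P(\mathcal B_j)^{1/2}\le C[\zeta]^2(1+u)^{-m}.\qquad\square$$

We now describe the embedding. Brownian embeddings of compensated Poisson processes were studied by Khoshnevisan (1993). The use of an embedding to obtain a rate of convergence is familiar from optimal stopping; see Lamberton and Rogers (2000).

Let $B$ be a two-sided Wiener process, and put $\tau_0=0$. Let $\tau_{i+1}$ be the first time $s>\tau_i$ at which $B(s)-\min_{[\tau_i,s]}B=1$. Define

$$T_i=\tau_i-\tau_{i-1},\qquad e_i=B(\tau_{i-1})-\min_{[\tau_{i-1},\tau_i]}B,\qquad S_i=e_1+\dots+e_i,$$

so that $B(\tau_i)=i-S_i$. For $\tau_i\le s\le\tau_{i+1}$ put

$$\alpha(s)=S_i+B(\tau_i)-\min_{[\tau_i,s]}B\ \in[S_i,S_{i+1}].$$

Apply the same construction to $-B(-s)$, and reflect the resulting points $S_i$ and function $\alpha$ through the origin. Then $\alpha$ is continuous and nondecreasing on $\mathbb R$. Let $\Pi$ be the right-continuous counting function of all the points, with $\Pi(0)=0$, and let $\mathcal F$ be the $\sigma$-field that it generates. From now on, $\varepsilon=\eta^2$ and $N=\varepsilon^{-2}=n\eta$.

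**Lemma 4.6.** *$\Pi$ is a Poisson process of unit rate, and*

$$|\Pi\{\alpha(s)\}-\alpha(s)-B(s)|\le2\quad\text{for all }s. \tag{4.6}$$

*Put $U_i=\tau_i-S_i-(i-S_i)/3$. There is an absolute constant $C_0$ such that, for large $n$, the variable*

$$V=\sup_{i\ge0}\{\varepsilon|U_i|-C_0\varepsilon^2(i+S_i)\},$$

*with the supremum taken over both half-lines, satisfies $P(V\ge x\mid\mathcal F)\le4e^{-x}$ for $x\ge0$.*

**Proof.** On $[\tau_i,\tau_{i+1}]$ we have $0\le B(s)-\{i-\alpha(s)\}\le1$. The number of points up to $\alpha(s)$ differs from $i$ by at most 1, whether or not the endpoint is counted. This proves (4.6).

The pairs $(e_i,T_i)$ are independent and identically distributed. The formula of Taylor (1975) states that, for $\lambda,r>0$,

$$E\exp(-\lambda e_1-r^2T_1/2)=\frac r{r\cosh r+\lambda\sinh r}.$$

Hence $e_1$ is standard exponential, and

$$E\{\exp(-r^2T_1/2)\mid e_1\}=\frac r{\sinh r}\exp\{-e_1(r\coth r-1)\}.$$

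The right-hand side is analytic in $r^2$ for $|r|<\pi$, so the identity extends to small negative $r^2$. Taylor expansion gives, for $|t|$ less than an absolute constant,

$$\log E\big[\exp\{t(T_1-\tfrac13-\tfrac23e_1)\}\mid e_1\big]\le C_0t^2(1+e_1).$$

Now $U_i=\sum_{j\le i}(T_j-\frac13-\frac23e_j)$. Given $\mathcal F$, the sequences $\exp\{\pm\varepsilon U_i-C_0\varepsilon^2(i+S_i)\}$ are therefore supermartingales starting at 1. Apply the maximal inequality for each sign and each half-line. □

Put $\delta=\beta/1000$, and let $L$ be the power of 2 in $[n^{6\delta},2n^{6\delta})$.

**Lemma 4.7.** *Assume (2.2) and (2.3). For $n\ge n_0(f,v,\beta,m)$ and $0\le u\le n$,*

$$\big|P_{F_n}(\Delta>u)-P\{M_L(W+G_n)>u\}\big|\le C\varepsilon(1+u)^{-m}.$$

**Proof.** Throughout, $n$ is sufficiently large.

*Step 1: construction of the sample.* Put $q=F_n(0)$. Let $n\nu$ be the least $r$ for which $[-qr,(1-q)r]$ contains $n+1$ points of $\Pi$. Then $n\nu$ has the Gamma$(n+1)$ distribution. Given $\nu$, the $n$ interior points form a Uniform sample from that interval. We may therefore construct the sample from $F_n$ so that

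$$n\{\widehat F(x)-\widehat F(0)\}=\Pi[n\nu\{F_n(x)-q\}],\qquad x\in I.$$

Define $W(s)=\varepsilon B(Ns)$ and $Y(z)=\eta^{-3}\{\widehat F(\eta z)-\widehat F(0)\}-\nu z/\varepsilon$. By Lemma 4.1, $\Delta=M(Y)$. For $\eta z\in I$,

$$Y(z)=\varepsilon\,\Pi[N\nu\{z+\varepsilon G_n(z)\}]-\nu z/\varepsilon. \tag{4.7}$$

Let $B^*$ be a second Wiener process which generates the same $\Pi$ and, given $\mathcal F$, is an independent copy of $B$. Quantities computed from it carry an asterisk. We shall use $W^*$ to localise the supremum in a way that is conditionally independent of $V$.

*Step 2: a first localisation.* In a configuration of positive depth for $\widehat F$, the level $\lambda$ is positive and both rising intervals contain data. Moving $t_1$ and $t_4$ into $I$, if necessary, does not reduce the depth. We need therefore consider only points of $I$.

Change variable to $y=\{F_n(x)-q\}/\eta$. Up to a constant, $\eta^{-3}\{\widehat F(x)-\lambda x\}$ becomes the function $H$ of Lemma 4.2, with

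$$w(y)=\eta^{-3}(\widehat F-F_n)(x),\quad\ell(y)=\varepsilon^{-1}\log f_n(x),\quad\mu=\varepsilon^{-1}\log\lambda,\quad\chi(t)=\varepsilon^{-1}(1-e^{-\varepsilon t}).$$

Take $h=n^{-\delta}$ and $\theta=n^{2\delta}$. Condition (c) holds because $2\theta\varepsilon\le1$, and (a) follows from (2.3). Since $f_n\le2$, we have $\min(1,|x|)\ge\eta|y|/2$. For $|y|\ge3v$ it follows that $f_n(x)=f(x)$ and $\ell'(y)=\eta^{-1}f'(x)/f(x)^2$, so (2.2) gives (b). The constants in (a) and (b) depend on $f$, but will affect only $n_0$.

For fixed $s<t$, Bernstein's inequality gives

$$P\{|w(t)-w(s)|>h/4+\theta(t-s)\}\le2\exp(-n^\delta/4).$$

Apply this to all pairs from the grid of $n+1$ points with mesh $1/N$, and use monotonicity of $\widehat F$ between grid points. It follows that (4.1) holds for all $s<t$, outside an event whose probability is smaller than any power of $n^{-1}$. Lemma 4.2 then confines configurations of depth at least $h$ to $|y|=O(n^{5\delta})$, and hence to $|x|\le\eta L$. Thus, outside that event,

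$$M(Y)>n^{-\delta}\quad\text{implies}\quad M(Y)=M_L(Y). \tag{4.8}$$

Let $\Gamma$ be the event on which (4.8) holds, $|\nu-1|\le\varepsilon$, and the following inequalities hold on both half-lines, with and without asterisks:

$$K^p\le\tfrac12n^\delta,\qquad V\le n^\delta,\qquad\max_{i\le4NL}(T_i+e_i)\le n^\delta,\qquad\max_{i\le4NL}(|\tau_i-i|+|S_i-i|)\le N.$$

The variables $T_i$ and $e_i$ have mean 1 and exponential tails. Together with Lemmas 4.3 and 4.6, this shows that $P(\Gamma^c)$ is smaller than any power of $n^{-1}$. In Steps 3 and 4 we work on $\Gamma$.

*Step 3: the change of time.* Put $y(s)=\alpha(Ns)/N$. Let $0\le s\le2L$, and choose $i$ with $\tau_i\le Ns<\tau_{i+1}$. Then $i+1\le4NL$, and each of $i$, $S_i$ and $\tau_i^*$ is at most $N(2+s)$. Also,

$$|\alpha(Ns)-Ns|\le\tfrac13|i-S_i|+|U_i|+T_{i+1}+e_{i+1}.$$

Here $\varepsilon|i-S_i|=|W^*(\tau_i^*/N)|\le K^*(3+s)$ and $\varepsilon|U_i|\le V+C(1+s)$. Negative $s$ is treated in the same way, and so

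$$|y(s)-s|\le C\varepsilon(K^*+V)(1+|s|),\qquad|s|\le2L.$$

On $[-10L,10L]$, (3.1) gives $|\zeta_n'|\le1$. Hence $|G_n'(z)|\le C(1+z^2)$ there, and the derivative of $z+\varepsilon G_n(z)$ lies in $[\frac12,2]$. The equation $\nu\{z+\varepsilon G_n(z)\}=y(s)$ therefore defines a continuous nondecreasing function $z(s)$ on $[-2L,2L]$, with

$$|z(s)-s|\le C\varepsilon(K^*+V)(1+|s|)^3\le1. \tag{4.9}$$

By (4.6) and (4.7), $|Y\{z(s)\}-W(s)-\nu G_n\{z(s)\}|\le2\varepsilon$. Consequently

$$|Y\{z(s)\}-W(s)-G_n(s)|\le C\varepsilon(K^*+V)(1+|s|)^5. \tag{4.10}$$

Both (4.9) and (4.10) remain true when $(W,z,V)$ is replaced by $(W^*,z^*,V^*)$.

*Step 4: comparison of suprema.* Every point of $[-L,L]$ equals $z(s)$ for some $|s|\le L+1$, and likewise for $z^*$. Combine (3.1), (4.9) and (4.10) with the bounds $\|W\|,\|W^*\|\le n^\delta$. They show that, on $[-L,L]$, each of the three functions

$$Y,\qquad W+G_n,\qquad W^*+G_n$$

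is uniformly within $O\{n^{40\delta}(\varepsilon^{2/5}+\eta^{\min(\beta,1)})\}=o(n^{-\delta})$ of $W^*+G$.

Now $1/K^*\ge2n^{-\delta}$. By (4.3), each of the three functions therefore has $M_L\ge3/(4K^*)$. In particular (4.8) applies, and $\Delta=M_L(Y)$. A configuration in $[-L,L]$ of depth at least $1/(2K^*)$ for any of the three has depth at least $1/(4K^*)$ for $W^*+G$. By Lemma 4.3 it lies in $\mathcal T(K^*)$. Hence, for all three functions,

$$M_L=M^k\quad\text{whenever }K^*\le k\le2K^*. \tag{4.11}$$

Consider a configuration $(\mu,s_1,\dots,s_4)$ with $|\mu|\le(K^*)^p$ and all $|s_i|\le(K^*)^p+1$. By (4.9) and (4.10), its depth for $W+G_n$ differs from the depth of $(\mu,z(s_1),\dots,z(s_4))$ for $Y$ by at most $C\varepsilon(K^*)^{6p}(1+V)$. Every member of $\mathcal T(K^*)$ is a configuration of this kind. Since $z$ is continuous and nondecreasing, every member is also the image of one. Writing $Q=M_L(W+G_n)$ and $Q^*=M_L(W^*+G_n)$, we deduce that

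$$|\Delta-Q|\le C\varepsilon(K^*)^{6p}(1+V),\qquad|\Delta-Q^*|\le C\varepsilon(K^*)^{6p}(1+V^*). \tag{4.12}$$

*Step 5: passage to probabilities.* The quantity to be bounded is at most $P(\mathcal A)$, where $\mathcal A=\{|\Delta-u|\le|\Delta-Q|\}$. This event is determined by $W$, and $P(V^*\le3\mid W)=P(V^*\le3\mid\mathcal F)\ge\frac12$. Therefore

$$P(\mathcal A)\le2P(\Gamma^c)+2P(\mathcal A\cap\Gamma\cap\{V^*\le3\}).$$

Since $u\le n$, the first term is at most $\varepsilon(1+u)^{-m}$.

On the event in the second term, let $k$ be the power of 2 with $k/2<K^*\le k$. Then (4.11) and (4.12) give

$$|M^k(W^*+G_n)-u|\le C\varepsilon k^{6p}(1+V)\le1.$$

Also $Q^*\le k^p+1$, by (4.3) and Step 4, so that $u\le k^p+2$. Given $W^*$, the probability that $j\le V<j+1$ is at most $4e^{-j}$. The event therefore has probability at most

$$\sum_{k:\,k^p+2\ge u}\ \sum_{j\ge0}4e^{-j}\,P\{|M^k(W^*+G_n)-u|\le C\varepsilon k^{6p}(2+j),\ K^*\ge k/2\},$$

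where $k$ runs over $2,4,8,\dots$. By Lemma 4.4, applied with a sufficiently large exponent, this is at most $C\varepsilon(1+u)^{-m}$. □

The last lemma is needed only for the lower bounds. Put $g_\beta(y)=\int_0^y|x|^{2+\beta}\,dx$.

**Lemma 4.8.** *If $\psi=0$, then $\Lambda_u(g_\beta)>0$ for all sufficiently large $u$.*

**Proof.** Here $G=-by^3$. Let $\mathcal I_0$ be the infimum of the energy $\frac12\int w'^2$ over absolutely continuous $w$ with $w(0)=0$ and $M(w+G)\ge1$.

By Lemma 4.3, for paths of energy at most $\mathcal I_0+1$, all configurations of depth at least $\frac12$ lie in one compact set. For all large $R$, the minimisation problem is therefore unchanged if $M$ is replaced by the continuous functional $M_R$. Its minimisers form a nonempty compact subset $\mathcal K$ of $C[-R,R]$. Since $M(G)=0$, the zero function is not among them.

Let $w\in\mathcal K$, and choose a configuration of depth at least 1 for $w+G$. By minimality, $w'$ vanishes outside $[t_1,t_4]$ and is constant on each $(t_i,t_{i+1})$. These three constants are respectively $\ge0$, $\le0$ and $\ge0$, since one of the wrong sign could be replaced by zero.

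For any affine function $l$, the drift $G+\int_0^yl$ is a translate of $G$ plus an affine function. It therefore has the same minimal energy $\mathcal I_0$. The path with derivative $(w'-l)1_{[t_1,t_4]}$ is feasible for that drift. Hence $\int_{t_1}^{t_4}(w'-l)^2\ge\int w'^2$ for every affine $l$, which forces $\int lw'=0$.

Now let $l$ agree with the strictly convex function $g_\beta'$ at $t_2$ and $t_3$. Then $g_\beta'-l$ has signs $+,-,+$ on the three intervals, and so

$$\int g_\beta'w'=\int(g_\beta'-l)w'>0.$$

The functional $\xi_R(w)=\int_{-R}^Rg_\beta'\,dw$, defined by integration by parts, is continuous on $C[-R,R]$. By compactness, $\xi_R\ge2c_0$ on $\mathcal K$ for some $c_0>0$.

Put $\varsigma=u^{-5/6}$. Rescaling the argument by $u^{1/3}$ shows that $\Lambda_u(g_\beta)$ is a positive multiple of $\lim_{R\to\infty}\Xi_R$, where

$$\Xi_R=E[1\{M_R(\varsigma W+G)>1\}\,\xi_R(\varsigma W)].$$

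By Lemma 4.3 and the argument at (4.5), for large $R$ this limit differs from $\Xi_R$ by at most

$$C\sum_{j\ge0}(2^jR)^5P\{\varsigma\|W\|>(2^jR)^{1/p}\}^{1/2}.$$

Fernique's theorem on almost surely finite seminorms gives $P(\|W\|>x)\le Ce^{-cx^2}$; see Bogachev (1998). We may therefore fix $R$ so large that the difference is $O[\exp\{-(\mathcal I_0+1)/\varsigma^2\}]$ as $\varsigma\to0$.

Schilder's theorem states that $\varsigma W$ satisfies the large deviation principle in $C[-R,R]$, with speed $\varsigma^{-2}$ and with the energy as good rate function; see Dembo and Zeitouni (1998). Consider the open set $\mathcal O=\{M_R(w+G)>1\}$ and the closed set $\mathcal C=\{M_R(w+G)\ge1,\ \xi_R(w)\le c_0\}$. The infimum of the energy over $\mathcal O$ is $\mathcal I_0$, as is seen by adding to a minimiser a small multiple of a function like that in (4.4). The infimum over $\mathcal C$ exceeds $\mathcal I_0$, because $\mathcal C$ does not meet $\mathcal K$. Finally,

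$$\Xi_R\ge c_0P(\varsigma W\in\mathcal O)-E\big[\{c_0+|\xi_R(\varsigma W)|\}1\{\varsigma W\in\mathcal C\}\big].$$

The first term is at least $\exp[-\{\mathcal I_0+o(1)\}/\varsigma^2]$. The second is exponentially smaller, by Hölder's inequality with the power of $P(\varsigma W\in\mathcal C)$ taken close to 1. So the limit of $\Xi_R$ is positive for small $\varsigma$. □

**Proof of Theorem 3.1.** By (3.1), $\zeta_n$ satisfies the conditions of Lemma 4.5 for large $n$. For $u\le n$, result (3.3) follows from Lemmas 4.5 and 4.7, the former being applied with an exponent $m_1\ge m$ for which $L^{-m_1}\le\eta^2$. For $u>n$ we have $P(\Delta>u)=0$. The other two terms on the left of (3.3) are then at most $Cu^{-m-1}\le C\eta^2(1+u)^{-m}$, by (4.3) and Lemmas 4.3 and 4.5.

By (3.1), both $[\zeta_n-\gamma\eta y^4]$ and $\eta^2+[\zeta_n]^2$ are $O(\eta^\beta)$. Hence (3.4) follows from (3.3) and the bound on $\Lambda_u$.

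Suppose that $\psi$ is even, so that $G$ is odd. The reflection $g(y)\mapsto-g(-y)$ preserves $M_R$, since it only interchanges the two rises in (2.1). It also fixes $G$ and preserves the law of $W$. On the other hand, it reverses the sign of $\int_{-R}^Ry^3\,dW$. Therefore $\Lambda_u(y^4)=0$. □

**Proof of Theorem 2.1.** Take $\psi=0$ and $v=1$. By Brownian scaling, $M(W-by^3)$ has the distribution of $2(6b)^{-1/5}Z=2C_FZ$. This variable has all moments, by (4.3) and Lemma 4.3. Summing the bound of Lemma 4.4 over $k=2,4,8,\dots$, with $g=G$, gives $P\{|M(W+G)-u|\le x\}\le Cx$. Hence $Z$ has a bounded density.

For large $n$, (2.4) follows from (3.4), since $\Lambda_u(y^4)=0$. The finitely many remaining values of $n$ are covered by enlarging $C$, because $D(\widehat F)\le1$. □

**Proof of Theorem 2.2.** Again take $\psi=0$ and $v=1$. By Lemma 4.8 we may fix $u$, depending only on $b$ and $\beta$, with $\Lambda_u(g_\beta)>0$. The derivative of

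$$\eta^{-\beta}(\zeta_n-\gamma\eta y^4)-Ag_\beta$$

tends to zero uniformly on compact sets, and by (3.1) it is $O\{(1+|y|)^4\}$ uniformly in $n$. The seminorm $[\cdot]$ of this function therefore tends to zero. Since $\Lambda_u(y^4)=0$, it follows that $\eta^{-\beta}\Lambda_u(\zeta_n)\to A\Lambda_u(g_\beta)$.

If $\beta<2$, the right-hand side of (3.3) is $o(\eta^\beta)$. If $\beta=2$, then $[\zeta_n]\le4|\gamma|\eta+O(\eta^2)$, and the right-hand side is at most $\{C(1+\gamma^2)+o(1)\}\eta^2$, where $C$ depends only on $b$. In both cases the theorem follows, with $c=\Lambda_u(g_\beta)$. □
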